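\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ty}{\tilde y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{When LoRA Memorizes Label Noise:\\ Sharp Rank Thresholds for Spurious Minima and Benign Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ LoRA update of a $d\times k$ matrix has $D=r(d+k-r)$ degrees of freedom, so it cannot fit arbitrary real labels on $n>D$ examples. This count has been offered as the reason LoRA resists label noise, but it does not say what training does when $n<D$. We answer that question in the linearized model. First, for Gaussian features and $r\le c\min(d,k)$, the count is sharp for local search. Up to $n=(1-o(1))D$, every second-order stationary point of the unregularized objective is a global minimum, simultaneously for all labels and all smooth convex losses, and every label vector can be fitted. Second, the absence of spurious points holds for almost every choice of features if and only if $n\le r\max(d,k)$. The established guarantee requires $n<r(r+1)/2$. Third, for Gaussian features, a low-rank target and small weight decay, every second-order stationary point memorizes the noise, yet its excess risk is of order $\sigma^2n/D$, where $\sigma^2$ is the noise variance. Past the threshold, LoRA is robust although it memorizes, and the damage vanishes as the rank grows.
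\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) fine-tunes a pretrained weight matrix $W_0\in\R^{d\times k}$ by adding a product $BA$ with inner dimension $r$ \citep{hu}. Fine-tuning data often contain wrong labels, and it matters whether an adapter of a given rank will fit them.

\citet{steele} proposed a capacity explanation of LoRA's robustness. Matrices of rank $r$ have $D=r(d+k-r)$ degrees of freedom, so some labels are out of reach when the sample size $n$ exceeds $D$. That paper points out that its bound gives no converse. It also derives a variance term that grows with $r$, and recommends lower rank under noise.

\textbf{The missing half of the count.} Many adapters have more parameters than training examples. Dimension counting does not show that such an adapter can fit the labels, because real bilinear equations may have no solution. Even if a solution exists, training may stop at a local minimum. \citet{jang} exclude such minima in the linearized model when $r(r+1)/2>n$. This leaves open the ranks between $n/(d+k)$ and $\sqrt{2n}$. For $d=k=4096$ and $n=10^5$, these are the ranks from $13$ to $446$.

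\textbf{Our contributions.} We determine where memorization by local search begins and what it costs.
\begin{enumerate}
\item \textbf{Sharp memorization threshold (Theorem~\ref{thm:sharp}).} For Gaussian features, no second-order stationary point is spurious, for any labels, up to $n=(1-o(1))D$. For square layers the gap to $D$ is $O(\sqrt{D\log D})$.
\item \textbf{Exact threshold for generic features (Theorem~\ref{thm:generic}).} For almost every choice of features there are no spurious points when $n\le r\max(d,k)$. With one more example, spurious local minima occur on an open set of instances. In the example above, rank $25$ suffices.
\item \textbf{Rank--robustness tradeoff after memorization (Theorem~\ref{thm:risk}).} If $n/D\to\alpha<1$, every second-order stationary point with small weight decay has excess risk asymptotically between $\sigma^2\alpha/(2-\alpha)$ and $\sigma^2\alpha(2-\alpha)/(1-\alpha)^2$. Full fine-tuning learns nothing in the same regime.
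\item \textbf{Noise detection (Proposition~\ref{prop:ract}).} We give conditions under which comparing adapters of two ranks finds the corrupted labels, and conditions under which it gives no signal.
\end{enumerate}

\textbf{Key finding.} With Gaussian features, nonconvexity gives LoRA no protection against label noise: memorization starts as soon as the parameter count permits it. LoRA with weight decay is nevertheless robust when $D\gg n$.

\section{Related Work}

\textbf{The LoRA landscape.} The closest result is that of \citet{jang}, whose condition $r(r+1)/2>n$ applies to a randomly perturbed objective with any weight decay. \citet{park} argues that $D$ is the relevant count, and proposes the condition $D>C^*n$ for Gaussian features, with $C^*\approx1.35$ fitted to simulations. That paper also asserts that $D>n$ suffices generically. At zero weight decay, Theorem~\ref{thm:sharp} shows that the Gaussian constant is $1+o(1)$, and Theorem~\ref{thm:generic} shows that the generic assertion fails when $r\max(d,k)<n<D$.

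\textbf{Low-rank factorization.} The square-root condition comes from the Burer--Monteiro theory of semidefinite programs \citep{bvb,cifuentes}, where it is essentially optimal \citep{ww}. Another line of work proves recovery of a planted low-rank matrix under restricted isometry or related lower bounds \citep{bns,mcrae}. Theorems~\ref{thm:sharp} and~\ref{thm:generic} need no planted matrix, and they treat measurement maps that are not injective on rank-$r$ matrices. The genericity condition behind Theorem~\ref{thm:generic} is a rectangular form of the nondegeneracy of \citet{aho}. Proposition~\ref{prop:cert} is in the spirit of the approximation bounds for local optima of \citet{mei}.

\textbf{Random equations and memorization.} \citet{ms} solve $p-O(\sqrt{p\log p})$ rotation-invariant Gaussian homogeneous equations in $p$ unknowns by finding negative curvature uniformly over the sphere. We take this strategy from them. In our problem the right-hand side is arbitrary, the model is singular, and its curvature depends on singular values of unbounded ratio. \citet{geiger} used the approximate symmetry of the residual part of the Hessian in a heuristic count for neural networks. For LoRA this symmetry is exact. Adapter capacity has also been measured \citep{tan} and studied by replica methods \citep{step}.

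\textbf{Generalization after interpolation.} \citet{ma} observes a peak and a second descent of test risk along the LoRA rank under label noise. \citet{erba} and \citet{martin} give high-dimensional analyses of quadratic networks of extensive width. To pass from a norm bound to a risk bound we use the Gaussian comparison argument of \citet{koehler} and its extension to misspecified labels by \citet{zhou}. The new input is a norm bound that holds at every second-order stationary point for every $\alpha<1$.

\section{Theoretical Framework}

\subsection{Problem Setup}

We use the linearized model of fine-tuning \citep{malladi,jang}. An update $W=BA$, with $B\in\R^{d\times r}$ and $A\in\R^{r\times k}$, changes the $i$th scalar output by $\ip{G_i}{W}$. The \emph{feature} $G_i\in\R^{d\times k}$ is the gradient of that output at $W_0$. Put $\G W=(\ip{G_i}{W})_{i\le n}$ and $\G^*\lambda=\sum_i\lambda_iG_i$. The objective is
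\begin{equation}\label{eq:F}
F(B,A)=\ell(\G(BA))+\frac\omega2\big(|B|^2+|A|^2\big),
\end{equation}
where $\ell\in C^2(\R^n)$ absorbs the labels and the pretrained outputs, and $\omega\ge0$ is the weight decay. The \emph{squared loss} with labels $\ty\in\R^n$ is $\ell(u)=\frac12|u-\ty|^2$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Transposing if necessary, we take $1\le r<d\le k$. Set
\[
D=r(d+k-r),\qquad \nu=\sqrt d+\sqrt k ,
\]
so that $rk\le D\le 2rk$ and $D<dk$. The features are \emph{Gaussian} if all their entries are independent $N(0,1)$.

A \emph{second-order stationary point} (SOSP) satisfies $\nabla F=0$ and $\nabla^2F\succeq0$. It is \emph{spurious} if it is not a global minimum.

\begin{remark}[Scope]\label{rem:scope}
Statements about all SOSPs describe the end of training. For squared loss and $\omega>0$, the objective is a coercive polynomial, so gradient flow converges by the \L{}ojasiewicz inequality. By the stable manifold argument of \citet{lee}, its limit is an SOSP for almost every initial point.
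\end{remark}

\subsection{Theorem 1: Sharp Memorization Threshold}

\begin{theorem}[Sharp Memorization Threshold]\label{thm:sharp}
There are absolute constants $c_0,C_0>0$ with the following property. Let the features be Gaussian, let $r\le c_0d$, and let
\begin{equation}\label{eq:window}
1\le n\le D-C_0\Big(\sqrt{D\log D}+\frac Dd\Big).
\end{equation}
Then with probability at least $1-e^{-D}$:
\begin{enumerate}
\item[(a)] For every $\ell\in C^2(\R^n)$ and every $\omega\ge0$, every SOSP satisfies $|\nabla\ell(\G(BA))|\le D^{16}\omega$. In particular, if $\omega=0$ and $\ell$ is convex, every SOSP attains $\min_{\R^n}\ell$.
\item[(b)] Every $\ty\in\R^n$ equals $\G W$ for some $W$ of rank at most $r$.
\end{enumerate}
If $n>D$, then for any features the label vectors that can be fitted have Lebesgue measure zero.
\end{theorem}

\begin{proof}[Proof Sketch]
At any rank-$r$ matrix, at least $m=D-n$ tangent directions leave the predictions unchanged to first order. On these directions the Hessian of the loss agrees with a quadratic form on the tangent space whose spectrum is symmetric about zero. A random $m$-dimensional subspace is nearly semidefinite for this form with probability roughly $e^{-cm^2}+D^{-cdm}$, whatever the singular values of $BA$. A net over all tangent spaces, singular values and residuals has only $D^{O(D)}$ points. See Appendix~\ref{app:sharp}.
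\end{proof}

\textbf{Interpretation.} The labels may be chosen after the features are seen. For squared loss and $\omega=0$, every SOSP fits every label exactly, right or wrong. The parameter count is therefore attained to first order, and by local search. The conclusions for $\omega=0$ also hold for features $PG_iQ$ with $P,Q$ invertible, by the substitution $(B,A)\mapsto(P^\top B,AQ^\top)$. This covers every nonsingular Kronecker covariance.

\subsection{Theorem 2: Exact Threshold for Generic Features}

Without a distributional assumption the threshold is smaller, by a factor of less than two, and it can be found exactly.

\begin{theorem}[Exact Generic Threshold]\label{thm:generic}
Let $1\le r<d\le k$ and $\omega=0$.
\begin{enumerate}
\item[(a)] If $n\le rk$, then for Lebesgue-almost every $(G_1,\dots,G_n)$ and every $\ell\in C^2(\R^n)$, every SOSP satisfies $\nabla\ell(\G(BA))=0$. For convex $\ell$, no SOSP is spurious.
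\item[(b)] If $n>rk$, there is a nonempty open set of features and labels for which the squared loss has a spurious local minimum.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A nonzero residual leaves at least $D-n+1$ tangent directions that do not change the predictions. The second-order condition makes the form above semidefinite on them. Generic transversality keeps them away from the null space of the form, so there can be at most $r(d-r)$ of them. This forces $n>rk$. When $n>rk$, we choose features that place all these directions inside a definite subspace. See Appendix~\ref{app:generic}.
\end{proof}

\textbf{Interpretation.} Part (a) applies to every feature distribution with a joint density, and so to arbitrary features after an arbitrarily small Gaussian perturbation. The exact rank needed is $\lceil n/\max(d,k)\rceil$. For $rk<n\le(1-o(1))D$, bad instances exist and are stable, but Theorem~\ref{thm:sharp} makes them exponentially rare under the Gaussian law.

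\subsection{Theorem 3: Rank--Robustness Tradeoff after Memorization}

The link between the landscape and the test error is the following bound, which again holds for all labels.

\begin{proposition}[Approximate Optimality under Weight Decay]\label{prop:cert}
For each $\varepsilon\in(0,1)$ there are $r_0,c>0$ as follows. Let the features be Gaussian, $r\ge r_0$ and $n\le(1-\varepsilon)D$, and put $\varrho=\frac{D}{D-n}+\varepsilon$. With probability at least $1-3e^{-cD}$, for all $\ell\in C^2(\R^n)$ and all $\omega>0$, every SOSP satisfies
\[
\|\G^*\nabla\ell(\G(BA))\|\le\varrho\,\omega .
\]
If $\ell$ is convex, it also satisfies $F(B,A)\le\ell(\G W')+\varrho\,\omega\|W'\|_*$ for every $W'$ of any rank.
\end{proposition}

\begin{assumption}[Noisy Labels from a Low-Rank Target]\label{ass}
The pairs $(G_i,\ty_i)$ are i.i.d.\ and the features are Gaussian. There is a matrix $W^\circ$ of rank $s$ with $|W^\circ|=1$ such that the law of $\ty_i$ given $G_i$ depends only on $g_i=\ip{G_i}{W^\circ}$. The law of $(g_i,\ty_i)$ does not change with the dimensions, and $\E\ty_i^2<\infty$. We set $\mu=\E[\ty_ig_i]$ and $W^*=\mu W^\circ$, and assume $\sigma^2=\E\ty_i^2-\mu^2>0$.
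\end{assumption}

This covers additive noise and flipped binary labels. The mean squared test error of $W$ is $\sigma^2+|W-W^*|^2$, so $|W-W^*|^2$ is the \emph{excess risk}.

\begin{theorem}[Rank--Robustness Tradeoff]\label{thm:risk}
Under Assumption~\ref{ass} and squared loss, let $n\to\infty$ with
\[
s(d+k)=o(n),\qquad n=o(dk),\qquad n/D\to\alpha\in[0,1).
\]
With probability tending to one, the following hold with uniform $o(1)$ terms.
\begin{enumerate}
\item[(a)] For every $0<\omega\le\sigma\nu\sqrt n$ and every SOSP, $W=BA$ satisfies
\[
|\ty-\G W|\le\frac{1+o(1)}{1-\alpha}\cdot\frac{\omega}{\nu},\qquad
|W-W^*|^2\le\sigma^2\frac{\alpha(2-\alpha)}{(1-\alpha)^2}+o(1).
\]
\item[(b)] For any given sequence $\delta_n\to0$, every $W$ of rank at most $r$ with $|\ty-\G W|\le\delta_n\sqrt n$ satisfies
\[
|W-W^*|^2\ge\sigma^2\frac{\alpha}{2-\alpha}-o(1).
\]
\item[(c)] Every $W$ in the span of $G_1,\dots,G_n$ satisfies $|\ip{W}{W^\circ}|\le o(1)|W|$.
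\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Proposition~\ref{prop:cert} bounds the nuclear norm that an SOSP spends on the noise, however small $\omega$ is. Gordon's inequality turns this into (a). The same inequality gives (b), since a matrix of low rank has nuclear norm controlled by its Frobenius norm. See Appendices~\ref{app:cert} and~\ref{app:risk}.
\end{proof}

\textbf{Implications.} When $\omega=o(\nu\sqrt n)$, both (a) and (b) apply to every SOSP. For $\alpha\le1/2$ they agree up to an absolute constant, and overfitting is benign if and only if $n/D\to0$. Among adapters that memorize, the cost of noise thus scales as $n/(r(d+k))$. This is the reciprocal of the scaling in the variance term of \citet{steele}. Full fine-tuning by gradient descent from $W=0$ stays in the span in (c), for any loss, weight decay and stopping time.

For classification, let $\ty_i=\operatorname{sign}(g_i)$, flipped with probability $\eta<1/2$. Then $\mu=(1-2\eta)\sqrt{2/\pi}$. The clean test error of $W$ is $\angle(W,W^\circ)/\pi$, which is at most $|W-W^*|/\mu$. Take $\alpha=0$ and $0<\omega\le\nu/2$. Every SOSP then has all residuals below $1$, so it reproduces every flipped label, and its clean test error tends to $0$. The clean test error of full fine-tuning tends to $1/2$.

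\section{Consequences for Rank Discrepancy}

The RACT method of \citet{steele} trains adapters $W_L,W_H$ of ranks $r_L<r_H$. For squared loss, it flags example $i$ when
\[
d_i=\tfrac12(\ty_i-\ip{G_i}{W_H})^2-\tfrac12(\ty_i-\ip{G_i}{W_L})^2
\]
is sufficiently negative.

\begin{proposition}[Rank Discrepancy at Convergence]\label{prop:ract}
In Assumption~\ref{ass}, let $\ty_i=\ip{G_i}{W^*}+\xi_i$ with $\xi_i$ independent of $G_i$. Suppose $\xi_i=0$ on clean examples and $|\xi_i|\ge b>0$ on corrupted ones. Let $\omega=0$, let $n\le r_Hk$, and let $W_H$ come from an SOSP.
\begin{enumerate}
\item[(a)] If $n\le r_Lk$ and $W_L$ comes from an SOSP, then almost surely $d_i=0$ for all $i$.
\item[(b)] Let $n\to\infty$ with $s\le r_L$ and $r_L(d+k)=o(n)$, and let $W_L$ have training loss at most that of $W^*$. With probability tending to one, the rule $d_i\le-b^2/8$ errs on only $o(n)$ examples.
\end{enumerate}
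\end{proposition}

The proof is in Appendix~\ref{app:ract}. If both adapters are large enough to memorize, any signal must come from stopping before convergence.

\section{Limitations}

\textbf{Model.} We treat one adapted matrix in the linearized regime, and we report no experiments. Features of deficient rank, such as those of a layer applied to a single token, form a null set and are not covered. The threshold $D$ concerns real labels. Fitting only their signs may be possible beyond it.

\textbf{Isotropy.} Theorem~\ref{thm:risk} uses isotropic features and a low-rank target. On real backbones, \citet{ma} finds that interpolation within a fixed budget needs many more parameters than examples, and that ranks past the risk peak can trail dense fine-tuning.

\textbf{Optimization.} With $\omega>0$ we prove approximate optimality, whereas \citet{jang} prove exact optimality at their larger rank. We give no convergence rate. Remark~\ref{rem:scope} needs a small random perturbation of the usual initialization $B=0$. Our constants are not optimized.

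\section{Conclusion}

In the linearized model, LoRA has no spurious second-order stationary points up to $(1-o(1))\,r(d+k-r)$ examples for Gaussian features, and up to exactly $r\max(d,k)$ examples for generic features. In these ranges it memorizes label noise. With Gaussian features and a low-rank target, an arbitrarily small weight decay keeps the resulting excess risk of order $\sigma^2n/D$.

\textbf{Future directions.} We do not know whether a gap of order $\sqrt D$ in \eqref{eq:window} is necessary. The thresholds for rank-one features and for many adapted layers are also open.

\section*{Impact Statement}

This work is theoretical. It indicates that low rank alone should not be relied on to keep wrong or sensitive labels out of a fine-tuned model.

\appendix

\section{Extended Proofs}

\subsection{Preliminaries}\label{app:prelim}

A Gaussian matrix always has independent $N(0,1)$ entries. We use these standard facts \citep{versh,gordon85,gordon88,anderson}.
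\begin{enumerate}
\item[(F1)] An $L$-Lipschitz function of a Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. For a Haar element of $SO(p)$, with the Frobenius metric, the two-sided bound is $2e^{-cpt^2/L^2}$.
\item[(F2)] A Gaussian $p\times q$ matrix $\Gamma$ with $p\le q$ has $\E\sigma_p(\Gamma)\ge\sqrt q-\sqrt p$ and $\E\|\Gamma\|\le\sqrt q+\sqrt p$. If $q>p+1$, then $\E\tr(\Gamma\Gamma^\top)^{-1}=p/(q-p-1)$.
\item[(F3)] Let $\Gamma$ be Gaussian $n\times p$ and $g\sim N(0,I_p)$. For a closed set $T$ of unit vectors, put $w(T)=\E\max_{v\in T}\ip gv$. Then $\E\min_T|\Gamma v|\ge\sqrt{n-1}-w(T)$ and $\E\max_T|\Gamma v|\le\sqrt n+w(T)$. For a norm $\psi\le b|\cdot|$ on $\R^p$, we have $\E\min_{|\lambda|=1}\psi(\Gamma^\top\lambda)\ge\E\psi(g)-b\sqrt n$.
\item[(F4)] Increasing the covariance of a centered normal vector does not increase the probability of a symmetric convex set.
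\item[(F5)] For $\rho\le1$, any subset of the unit ball of a $p$-dimensional normed space contains a $\rho$-net of size at most $(3/\rho)^p$.
\end{enumerate}

\textbf{Tangent coordinates.} Let $U\in\R^{d\times r}$ and $V\in\R^{k\times r}$ have orthonormal columns $u_a$ and $v_a$, and let $V_\perp$ complete $V$ to an orthogonal matrix. Write $z\in\R^D$ as $r$ blocks $z_a=(x_a,y_a)\in\R^d\times\R^{k-r}$. For $\lambda\in\R^n$ and weights $w\in[0,\infty)^r$, define
\begin{align*}
\Phi z&=\sum_{a}\big(x_av_a^\top+u_a(V_\perp y_a)^\top\big), & J&=\G\Phi,\\
N&=(I-UU^\top)(\G^*\lambda)V_\perp, & q(z)&=2\sum_aw_a\,x_a^\top Ny_a .
\end{align*}
The map $\Phi$ is an isometry onto the tangent space of the rank-$r$ matrices at $UV^\top$. The nonzero eigenvalues of $q$ are the nonzero numbers $\pm w_a\sigma_i(N)$. Changing $V_\perp$ only rotates the $y_a$, so we may choose it freely.

For Gaussian features, fixed $U,V$ and a fixed unit vector $\lambda$, the matrix $J$ is Gaussian $n\times D$, and $N$ is an isometric image of a Gaussian $(d-r)\times(k-r)$ matrix. They are independent, because they depend on orthogonal components of the $G_i$.

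\begin{lemma}[Second-order condition]\label{lem:sosp}
At an SOSP let $W=BA$, $\lambda=-\nabla\ell(\G W)$ and $S=\G^*\lambda$. Let $W=U\Sigma V^\top$ be a compact singular value decomposition. Then
\[
S=\omega UV^\top+S_\perp,\qquad S_\perp=(I-UU^\top)S(I-VV^\top).
\]
If $\rank W<r$, then $\|S\|\le\omega$. If $\rank W=r$, then with $w_a=1/\Sigma_{aa}$,
\begin{equation}\label{eq:soc}
q(z)\le\omega\sum_aw_a|z_a|^2\qquad\text{for all }z\in\ker J .
\end{equation}
\end{lemma}

\begin{proof}
Stationarity gives $SA^\top=\omega B$ and $B^\top S=\omega A$. If $\omega>0$, then $B^\top B=AA^\top$. Hence $B=U\Sigma^{1/2}O^\top$ and $A=O\Sigma^{1/2}V^\top$ for some $O$ with orthonormal columns. It follows that $SV=\omega U$ and $U^\top S=\omega V^\top$. These two identities are immediate when $\omega=0$, and they give the decomposition of $S$.

The Hessian condition in the direction $(X,Y)$ is
\begin{equation}\label{eq:hess}
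e^\top(\nabla^2\ell)\,e-2\ip S{XY}+\omega(|X|^2+|Y|^2)\ge0,\qquad e=\G(XA+BY).
\end{equation}
If $\rank W<r$, one factor has rank below $r$. By symmetry suppose $B\zeta=0$ with $|\zeta|=1$. Take $X=tu\zeta^\top$ and $Y=t^{-1}\zeta v^\top$, where $u,v$ are top singular vectors of $S$. If $\omega>0$, then also $A^\top\zeta=0$, and $t=1$ gives $\|S\|\le\omega$. If $\omega=0$, letting $t\to0$ gives $S=0$.

Let $\rank W=r$. The objective is invariant under $(B,A)\mapsto(BR,R^{-1}A)$ for orthogonal $R$, and for all invertible $R$ if $\omega=0$. So we may assume $B=U\Sigma^{1/2}$ and $A=\Sigma^{1/2}V^\top$. Let $X$ have columns $\sqrt{w_a}\,x_a$ and let $Y$ have rows $\sqrt{w_a}(V_\perp y_a)^\top$. Then $XA+BY=\Phi z$ and $SV_\perp=N$, so \eqref{eq:hess} becomes \eqref{eq:soc}.
\end{proof}

\textbf{Nets.} Let the features be Gaussian, $n\le D$ and $K=7\sqrt D$. Let $\Ev$ be the event that $|\G Z|\le K|Z|$ whenever $\rank Z\le4r$. The unit matrices of rank at most $4r$ have $w(T)\le2\sqrt r\,\nu\le4\sqrt D$. Thus $\Pr(\Ev)\ge1-e^{-2D}$ by (F1) and (F3). On $\Ev$ we have $\|J\|\le K$ and $\|\G^*\lambda\|\le K|\lambda|$.

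Suppose $\|U'-U\|$, $\|V'-V\|$ and $|\lambda'-\lambda|$ are at most $\rho\le1/2$, with $\lambda,\lambda'$ unit vectors. Take $V'_\perp$ to be the polar factor of $(I-V'V'^\top)V_\perp$. That matrix is within $\rho$ of $V_\perp$, so $\|V_\perp'-V_\perp\|\le2\rho$. On $\Ev$ we then have
\begin{equation}\label{eq:lip}
\|J'-J\|\le4K\rho,\qquad\|N'-N\|\le5K\rho .
\end{equation}

The kernel of $J$ is unstable where $J$ is nearly singular. The next lemma handles this at the cost of a few dimensions.

\begin{lemma}[Moving a kernel]\label{lem:move}
Let $J,J',H,H'$ be matrices with $n$ rows such that $\|J'-J\|$ and $\|H'-H\|$ are at most $\epsilon\le\tau/2$. Let $\Pi$ project onto the left singular vectors of $J$ with singular value at least $\tau$, and suppose $\rank\Pi\ge n-j$. If $\Pi(JZ+H)=0$, there is $Z'$ with
\[
\|Z'-Z\|\le2\epsilon(1+\|Z\|)/\tau,\qquad\rank(J'Z'+H')\le j .
\]
\end{lemma}

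\begin{proof}
The matrix $\Pi J'$ maps onto the range of $\Pi$, and its pseudoinverse has norm at most $2/\tau$. Put $Z'=Z-(\Pi J')^+\Pi(J'Z+H')$. Then $\Pi(J'Z'+H')=0$, and $\|\Pi(J'Z+H')\|\le\epsilon(1+\|Z\|)$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Condition \eqref{eq:window} forces $d\ge C_0$, so we may assume that $d$ and $D$ exceed any given absolute constant. In this subsection $c,C$ are absolute constants that do not depend on $c_0,C_0$.

\begin{lemma}[Few small singular values]\label{lem:small}
Let $1\le j\le p\le p'\le D$. A Gaussian $p\times p'$ matrix $\Gamma$ has at least $j$ singular values below $D^{-3}$ with probability at most $D^{-j(p'-p+j)}$.
\end{lemma}

\begin{proof}
On this event $|\Gamma^\top v|\le D^{-3}|v|$ on a $j$-dimensional subspace of $\R^p$. Take a basis matrix of the subspace, and a set $I$ of $j$ rows whose minor has the largest absolute value. Multiply the basis matrix by the inverse of that submatrix. By Cramer's rule, the new basis vectors have entries in $[-1,1]$, and on $I$ they are the coordinate vectors.

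Hence each row of $\Gamma$ indexed by $I$ is within $D^{-3}\sqrt p\le D^{-2}$ of the span of the rows outside $I$. Fix $I$ and condition on those other rows. The event requires $j(p'-p+j)$ independent standard normals to lie in $[-D^{-2},D^{-2}]$, which has probability at most $D^{-2j(p'-p+j)}$. There are at most $D^j$ sets $I$.
\end{proof}

The next lemma is the main estimate. It needs no upper bound on the coefficients, and a lower bound on only $p$ of them.

\begin{lemma}[A random subspace is not semidefinite]\label{lem:sign}
Let $q=2\sum_i\theta_i\xi_i\xi'_i$ be a quadratic form on $\R^D$, where the $\xi_i,\xi_i'$ are distinct orthonormal coordinates and $\theta_i\ge0$. Suppose at least $p$ of the $\theta_i$ are at least $D^{-3}$. Let $2\le 2p\le t\le D$, let $\Gamma$ be Gaussian $D\times t$, and let $Q$ be the matrix of $v\mapsto q(\Gamma v)$. Then
\[
\Pr(Q\preceq D^{-12}I)\le Ce^{-ct^2}+2D^{-pt/4}.
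\]
\end{lemma}

\begin{proof}
Put $\delta=D^{-12}$, $h=\lceil p/2\rceil$ and $u=\lceil t/2\rceil$. We have $Q=X^\top\Theta Y+Y^\top\Theta X$, where $X,Y$ are independent Gaussian matrices and $\Theta=\operatorname{diag}(\theta_i)$. Let $s_1\ge\dots\ge s_t\ge0$ be the singular values of $\Theta X$, padded with zeros.

Apply Lemma~\ref{lem:small}, with $j=h$, to $p$ rows of $X$ for which $\theta_i\ge D^{-3}$. It gives $s_h\ge D^{-6}$ except with probability $D^{-pt/4}$. Condition on such an $X$. In the basis of right singular vectors of $\Theta X$ we have $Q_{ab}=s_ag_{ab}+s_bg_{ba}$, with $(g_{ab})$ Gaussian. Thus
\[
Q_{aa}=2s_a\gamma_a,\qquad Q_{ab}=\sqrt{s_a^2+s_b^2}\;\gamma_{ab}\quad(a<b),
\]
where the $\gamma_a$ and $\gamma_{ab}$ are independent standard normals.

\emph{Case 1: $s_u\ge\delta$.} Let $M_{ab}=(\delta I-Q)_{ab}/\sqrt{s_as_b}$ for $a,b\le u$. Let $M_0$ be an $l\times l$ block of $M$ with disjoint row and column indices, where $l=\lfloor u/2\rfloor$. If $Q\preceq\delta I$, then $M\succeq0$, so
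\begin{equation}\label{eq:trace}
\|M_0\|_*\le\|M\|_*=\tr M\le u-2\sum_{a\le u}\gamma_a .
\end{equation}
The entries of $M_0$ are independent centered normals of variance at least $2$. For a Gaussian $l\times l$ matrix $\Gamma_0$, the inequality $|\Gamma_0|^2\le\|\Gamma_0\|\,\|\Gamma_0\|_*$ and Cauchy--Schwarz give
\[
\E\|\Gamma_0\|_*\ge\frac{(\E|\Gamma_0|)^2}{\E\|\Gamma_0\|}\ge\frac{l^2-1}{2\sqrt l}.
\]
The nuclear norm is $\sqrt l$-Lipschitz. By (F1) and (F4), the left side of \eqref{eq:trace} exceeds $l^{3/2}/4$ except with probability $Ce^{-ct^2}$. The right side is normal with mean $u$ and variance $4u$, so it exceeds $l^{3/2}/4$ with probability at most $Ce^{-ct^2}$. Bounded values of $t$ are absorbed in $C$.

\emph{Case 2: $s_u<\delta$.} Here $h<u$. Except with probability $Ce^{-ct^2}$, all $|\gamma_a|\le D$. If also $Q\preceq\delta I$, then for $a\le h$ and $b\ge u$ the $2\times2$ principal minor gives
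\[
s_a^2\gamma_{ab}^2\le(\delta+2s_aD)(\delta+2\delta D)\le9D^2s_a\delta .
\]
Since $s_a\ge D^{-6}$, this forces $|\gamma_{ab}|\le1/D$. There are at least $pt/4$ such pairs, so the probability is at most $D^{-pt/4}$.
\end{proof}

\begin{proposition}[Uniform curvature]\label{prop:curv}
Under the hypotheses of Theorem~\ref{thm:sharp}, the following holds with probability at least $1-e^{-D}$. For all $U,V$, all unit $\lambda$, and all $w\in[0,1]^r$ with $\max_aw_a=1$, some unit vector $z\in\ker J$ has $q(z)\ge D^{-16}$.
\end{proposition}

\begin{proof}
Put $m=D-n$ and $j=\lceil100D/m\rceil$. Then $100D\le jm\le101D$, and $j\le m/2$ if $C_0$ is large.

\textbf{Step 1: A fixed parameter.} Fix $(U,V,\lambda,w)$. We claim that, with probability at least $1-4D^{-90D}$, either $\Ev$ fails or both of the following hold:
\begin{enumerate}
\item[(i)] $J$ has fewer than $j$ singular values below $D^{-3}$.
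\item[(ii)] Every subspace of $\ker J$ of codimension at most $j$ contains a unit $z$ with $q(z)\ge D^{-15}$.
\end{enumerate}
By Lemma~\ref{lem:small}, (i) fails with probability at most $D^{-jm}\le D^{-100D}$. It cannot fail if $j>n$.

Apply the same lemma to $N$, with $\lceil(d-r)/2\rceil$ in place of $j$. Except with probability $D^{-dk/16}$, at least $d/4$ singular values of $N$ are at least $D^{-3}$. Since $D\le2c_0dk$, this probability is at most $D^{-90D}$ for small $c_0$. Condition on such an $N$. As some $w_a$ equals $1$, Lemma~\ref{lem:sign} applies to $q$ with
\[
t=m-j,\qquad p=\lfloor\min(d/4,t/2)\rfloor .
\]

The space $\ker J$ is uniformly distributed and independent of $N$. We may therefore represent it as the range of an independent Gaussian $D\times m$ matrix $\Gamma$. Except with probability $e^{-D^2/2}\le D^{-90D}$, we have $\|\Gamma\|\le3D$. On $\Ev$ we also have $\|N\|\le K\le D$. The matrix $Q$ of $v\mapsto q(\Gamma v)$ then satisfies $\|Q\|\le9D^3$.

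If (ii) fails, then $Q\preceq9D^{-13}I$ on a subspace of $\R^m$ of codimension $j$. Take a $D^{-17}$-net of the orthonormal $j$-frames in $\R^m$, in operator norm, of size at most $D^{18jm}$. Replace the subspace by the orthogonal complement of a nearby frame in the net. Its projection changes by at most $2D^{-17}$, so on the new subspace
\[
Q\preceq(9D^{-13}+36D^{-14})I\preceq D^{-12}I .
\]
By Lemma~\ref{lem:sign} and a union bound, this has probability at most
\[
D^{1818D}\big(Ce^{-ct^2}+2D^{-pt/4}\big).
\]
Condition \eqref{eq:window} gives $t^2\ge C_0^2D\log D/4$ and $pt\ge c\min(dm,m^2)\ge cC_0D$. For large $C_0$ the bound is at most $D^{-90D}$, which proves the claim.

\textbf{Step 2: A net.} Take $\rho$-nets with $\rho=D^{-20}$ for $U,V$ in operator norm, for $\lambda$ in Euclidean norm, and for $w$ in supremum norm. By (F5) their product has at most $(3/\rho)^{4D}\le D^{84D}$ points. With probability at least $1-e^{-2D}-4D^{-6D}\ge1-e^{-D}$, the event $\Ev$ holds and (i), (ii) hold at every net point.

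\textbf{Step 3: All parameters.} Let primes denote an arbitrary parameter, and take a net point within $\rho$ of it. Let $Z\in\R^{D\times m}$ be an isometry onto $\ker J$. Apply Lemma~\ref{lem:move} with $H=H'=0$, $\tau=D^{-3}$ and $\epsilon=4K\rho$. It gives $Z'$ with $\|Z'-Z\|\le16KD^{-17}$ such that $\ker(J'Z')$ has codimension at most $j$.

By (ii), this kernel contains a unit $v$ with $q(Zv)\ge D^{-15}$. By \eqref{eq:lip}, the matrices of $q$ and $q'$ differ by at most $6K\rho$ in norm, and both have norm at most $K$. Hence
\[
q'(Z'v)\ge D^{-15}-48K^2D^{-17}-6KD^{-20}\ge\tfrac12D^{-15}.
\]
Since $Z'v\in\ker J'$ and $|Z'v|\le2$, normalizing $Z'v$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Work on the event of Proposition~\ref{prop:curv}, and consider an SOSP with $\lambda\ne0$. If $\rank W=r$, rescale the weights in \eqref{eq:soc} to have maximum $1$. The proposition, applied to $\lambda/|\lambda|$, gives $D^{-16}|\lambda|\le\omega$. If $\rank W<r$, apply it with any $U,V,w$ to get $D^{-16}|\lambda|\le\|N\|\le\|S\|\le\omega$. This proves (a).

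For (b), use squared loss and $\omega>0$. The objective is coercive, so it has a minimizer, with product $W_\omega$. By Lemma~\ref{lem:sosp} and (a),
\[
\omega\|W_\omega\|_*=\ip S{W_\omega}=\ip\lambda{\ty-\lambda}\le D^{16}\omega|\ty| .
\]
So $W_\omega$ stays bounded as $\omega\to0$, while $\ty-\G W_\omega=\lambda\to0$. Any limit point has rank at most $r$ and fits $\ty$.

Finally, the matrices of rank at most $r$ form a finite union of manifolds of dimension at most $D$. Their image in $\R^n$ is null when $n>D$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\begin{proof}
\textbf{Step 1: Transversality.} Let $n\le rk<dk$. For almost every $\G$ the features are linearly independent. The map $(\G,\lambda)\mapsto\G^*\lambda$ is a submersion on $\{\lambda\ne0\}$. By the parametric transversality theorem, for almost every $\G$ the map $\lambda\mapsto\G^*\lambda$ on $\R^n\setminus\{0\}$ is transverse to every manifold of matrices of fixed rank. The normal space of that manifold at $S$ is $\{Z:S^\top Z=0,\ ZS^\top=0\}$. Thus, for every $S=\G^*\lambda$ with $\lambda\ne0$,
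\begin{equation}\label{eq:trans}
S^\top Z=0,\quad ZS^\top=0,\quad\G Z=0\qquad\Longrightarrow\qquad Z=0 .
\end{equation}

\textbf{Step 2: Proof of (a).} Suppose an SOSP has $\lambda\ne0$. Then $S\neq0$. By Lemma~\ref{lem:sosp}, $\rank W=r$, $S=NV_\perp^\top$, and $q\le0$ on $\ker J$. Since $S$ is orthogonal to the range of $\Phi$, we have $J^\top\lambda=0$. Therefore
\[
\dim\ker J\ge D-n+1>r(d-r).
\]
The form $q$ has $r\cdot\rank N\le r(d-r)$ negative eigenvalues. So some nonzero $z\in\ker J$ is orthogonal to all the corresponding eigenvectors. As $q(z)\le0$, this $z$ lies in the null space of $q$. That is, $S^\top x_a=0$ and $SV_\perp y_a=0$ for all $a$. We also have $S^\top u_a=0$ and $Sv_a=0$. Hence $Z=\Phi z\ne0$ contradicts \eqref{eq:trans}.

\textbf{Step 3: A local minimum when $n>rk$.} Fix $U,V$ and put $W_1=UV^\top$. The words tangent and normal refer to the rank-$r$ manifold at $W_1$. Let $G_1$ be a normal matrix of rank $d-r$. Let $q$ be the form with $N=G_1V_\perp$ and all $w_a=1$. Its negative eigenvectors span a space of dimension $r(d-r)\ge D-n+1$. Choose a subspace $L$ of that space of dimension $\max(D-n+1,0)$.

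Since $\dim L^\perp\le n-1$, we can choose the tangent components of $G_2,\dots,G_n$ to span $\Phi(L^\perp)$. Then $\ker J=L$ and $J^\top e_1=0$. Set $\ty=\G W_1+te_1$ with $t>0$. By the Schur complement formula, the rank-$r$ matrices near $W_1$ are parametrized by
\[
W(z)=W_1+\Phi z+\sum_a(I-UU^\top)x_a(V_\perp y_a)^\top+O(|z|^3).
\]
Consequently
\[
|\G W(z)-\ty|^2=t^2+|Jz|^2-t\,q(z)+O(|z|^3).
\]
The form $-q$ is positive definite on $\ker J$, so the quadratic part is positive definite for small $t$. Fix such a $t$. Then $W_1$ is a nondegenerate local minimum on the rank-$r$ manifold, with positive loss.

\textbf{Step 4: The minimum is spurious and stable.} Take a normal rank-one matrix $W_2$ with $\ip{G_1}{W_2}=t=\ty_1$. The normal components of $G_2,\dots,G_n$ affect none of $J,q,\ty$. Choose them so that $\ip{G_i}{W_2}=\ty_i$. Then $W_2$ has zero loss.

By the implicit function theorem, the local minimum persists under small changes of $(\G,\ty)$. By continuity, its loss stays above that of $W_2$. Products of factors near a full-rank pair have rank $r$, so any factorization of this local minimum is a spurious local minimum of $F$.
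\end{proof}

\subsection{Complete Proof of Proposition~\ref{prop:cert}}\label{app:cert}

\begin{proof}
We move the blocks of largest weight along the top singular pair of $N$, and use the other blocks to cancel the change in the predictions. Here $c,C$ depend only on $\varepsilon$. We take $\beta\in(0,\varepsilon/2]$ small in terms of $\varepsilon$, and then $r_0$ large.

Put $h=\lfloor\beta r\rfloor$ and $j=\lfloor\beta h\rfloor$. The last $r-h$ blocks have total dimension $D_2=(1-h/r)D$, and $D_2-n\ge\varepsilon D/2$. Set
\[
\tau=\tfrac12(\sqrt{D_2}-\sqrt n)\ge c\sqrt D,\qquad
\kappa=\frac n{D_2-n-1}\le\frac n{D-n}+C\beta .
\]

\textbf{Step 1: A fixed parameter.} Fix $U,V$, a unit $\lambda$, weights $w_a\in[0,1]$ for $a>h$, and a unit vector $\zeta\in\R^{d+k-r}$. Define three matrices:
\begin{itemize}
\item $H\in\R^{n\times h}$ is given by $Hv=J(v_1\zeta,\dots,v_h\zeta,0,\dots,0)$.
\item $J_2\in\R^{n\times D_2}$ is the restriction of $J$ to the last $r-h$ blocks.
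\item $M$ is the symmetric matrix of the form $2\sum_{a>h}w_ax_a^\top Ny_a$.
\end{itemize}
They are independent, and $H,J_2$ are Gaussian. Also $\tr M=0$ and $\|M\|\le\|N\|$.

Let $\Pi$ be the projection of Lemma~\ref{lem:move} for $J_2$. Put $R=(\Pi J_2)^+$ and $Z=-RH$. Then $\|R\|\le1/\tau$ and $\Pi(J_2Z+H)=0$. We claim that, except with probability $5e^{-c\beta^3rD}$,
\begin{equation}\label{eq:three}
\rank\Pi\ge n-j,\qquad|Z|\le\sqrt h(\sqrt\kappa+2\beta),\qquad|\tr Z^\top MZ|\le\beta h\|M\|\|Z\|^2 .
\end{equation}

For the first bound we may assume $j<n$. The Frobenius distance from $J_2$ to the matrices of rank at most $n-j$ is $1$-Lipschitz. Its mean is at least $2\tau\sqrt j$ by (F2). If the first bound fails, this distance is below $\tau\sqrt j$, which has probability at most $e^{-j\tau^2/2}$.

For the second bound, note that $|R|\le(\sum_{i\le n}\max(\sigma_i(J_2),\tau)^{-2})^{1/2}$. The right side is $\tau^{-2}$-Lipschitz in $J_2$, because the vector of singular values is $1$-Lipschitz. Its mean is at most $\sqrt\kappa$ by (F2). So $|R|\le\sqrt\kappa+\beta$ except with probability $e^{-\beta^2\tau^4/2}$. Given $R$, the function $|RH|$ is $\tau^{-1}$-Lipschitz in $H$ and has mean at most $\sqrt h|R|$. It exceeds $\sqrt h(|R|+\beta)$ with probability at most $e^{-h\beta^2\tau^2/2}$.

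For the third bound, $Z$ is independent of $M$ and has the law of $OZ$, where $O$ is an independent Haar element of $SO(D_2)$. Given $Z$ and $M$, the function $O\mapsto\tr(Z^\top O^\top MOZ)$ has mean zero and Lipschitz constant at most $2\sqrt h\|M\|\|Z\|^2$. By (F1) the bound fails with probability at most $2e^{-c\beta^2hD}$. This proves the claim.

\textbf{Step 2: A net.} Use nets of radius $\rho=\beta/\sqrt r$ for $(U,V,\lambda,w,\zeta)$. They have at most $\exp(5D\log(3\sqrt r/\beta))$ points in total. For $r\ge r_0$, \eqref{eq:three} holds at all of them except with probability $e^{-D}$. We also assume $\Ev$, which gives $\|Z\|\le K/\tau\le C$.

Since $n\le(1-\varepsilon)dk$, (F1) and (F2) give $|\G^*\lambda|\ge\varepsilon\sqrt{dk}/4$ for all unit $\lambda$, except with probability $e^{-\varepsilon^2dk/32}$. In that case
\begin{equation}\label{eq:oplow}
\|\G^*\lambda\|\ge\varepsilon\sqrt k/4\qquad\text{for all unit }\lambda .
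\end{equation}

\textbf{Step 3: Testing an SOSP.} Consider an SOSP with $\|S\|>\omega$, and mark its tangent data with primes. By Lemma~\ref{lem:sosp}, $\rank W=r$ and $\|N'\|=\|S\|$. Inequality \eqref{eq:soc} is homogeneous in $(\lambda',\omega)$ and in $w'$. After rescaling and reordering, we may assume $|\lambda'|=1$ and
\[
w'_1\ge\dots\ge w'_h=1\ge\dots\ge w'_r .
\]
Let $\zeta'=(x,y)/\sqrt2$, where $x,y$ are top singular vectors of $N'$. Take a net point within $\rho$. By \eqref{eq:lip}, each of $J_2',H',N',M'$ is within $CK\rho$ of its value at the net point. Moreover $K\rho\le C\beta\tau$, and $K\rho\le C\beta\sqrt k\le C\beta\|S\|$ by \eqref{eq:oplow}.

Lemma~\ref{lem:move} gives $Z'$ with $\|Z'-Z\|\le C\beta$, and a subspace $L\subset\R^h$ of dimension $h-j$, such that
\[
(v_1\zeta',\dots,v_h\zeta',Z'v)\in\ker J'\qquad\text{for }v\in L .
\]
Insert this vector in \eqref{eq:soc}, with $|v|=1$. The first $h$ blocks contribute at least $\|S\|-\omega$ to the left side minus the right side. The remaining weights are at most $1$. Using $\omega<\|S\|$ for the error terms, we get
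\[
\|S\|-\omega\le\omega|Z'v|^2-v^\top Z'^\top M'Z'v\le\omega|Zv|^2-v^\top Z^\top MZv+C\beta\|S\| .
\]

Average this over an orthonormal basis of $L$. By \eqref{eq:three}, the average of $|Zv|^2$ is at most $|Z|^2/(h-j)\le\kappa+C\beta$. The average of $v^\top Z^\top MZv$ has absolute value at most
\[
\frac{\beta h+j}{h-j}\|M\|\|Z\|^2\le C\beta\|S\| .
\]
Thus $(1-C\beta)\|S\|\le\omega\big(\frac D{D-n}+C\beta\big)$. For small $\beta$ this gives $\|S\|\le\varrho\,\omega$.

\textbf{Step 4: The objective value.} The factors at an SOSP satisfy $B^\top B=AA^\top$, so
\[
F(B,A)=\ell(\G W)+\omega\|W\|_*=\ell(\G W)+\ip SW .
\]
For convex $\ell$ we have $\ell(\G W')\ge\ell(\G W)-\ip S{W'-W}$. Hence $F(B,A)\le\ell(\G W')+\|S\|\,\|W'\|_*$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Let $\xi=\ty-\G W^*$. All statements below hold with probability tending to one. In particular $|\xi|=(1+o(1))\sigma\sqrt n$. The next lemma is a special case of the method of \citet{koehler} and \citet{zhou}. We include the proof for completeness.

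\begin{lemma}\label{lem:gordon}
Under Assumption~\ref{ass}, as $n\to\infty$, uniformly in $\Delta\in\R^{d\times k}$,
\[
(1-o(1))\sqrt n\,\sqrt{\sigma^2+|\Delta|^2}\le|\xi-\G\Delta|+\nu\|\Delta\|_* .
\]
\end{lemma}

\begin{proof}
Let $X$ be Gaussian $n\times(1+dk)$. For an integer $i\ge1$, the set of unit vectors $(a,E)\in\R\times\R^{d\times k}$ with $\nu\|E\|_*\le i$ has $w(T)\le1+i$. Apply (F1) and (F3) with deviation $n^{1/4}$ for each $i\le\lceil\sqrt n\rceil$. For all unit $(a,E)$ this gives
\begin{equation}\label{eq:escape}
|X(a,E)|\ge\sqrt n-3-n^{1/4}-\nu\|E\|_* ,
\end{equation}
the case $\nu\|E\|_*>\sqrt n$ being trivial.

Let $\Gamma\in\R^{n\times2}$ have columns $\xi/\sigma$ and $(g_i)_i$. Since $\E\xi_ig_i=0$, the law of large numbers gives $\Gamma^\top\Gamma/n\to I$. The same holds for an independent Gaussian $n\times2$ matrix $\Gamma_0$. So there is an orthogonal matrix $O$, depending only on $(\Gamma,\Gamma_0)$, with $\|O\Gamma-\Gamma_0\|=o(\sqrt n)$.

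Let $\G_\perp$ be the restriction of $\G$ to the orthogonal complement of $W^\circ$. It is independent of $(\Gamma,\Gamma_0)$, so $X=[\Gamma_0,O\G_\perp]$ is Gaussian. Its second column acts on the $W^\circ$ coordinate, and
\[
|\xi-\G\Delta|\ge|X(\sigma,-\Delta)|-o(\sqrt n)\sqrt{\sigma^2+|\Delta|^2}.
\]
Now apply \eqref{eq:escape} to the normalization of $(\sigma,-\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The hypotheses imply $s=o(r)$, $r\to\infty$, $d\to\infty$ and $\nu\sqrt s=o(\sqrt n)$. Write $\Delta=W-W^*$ and $\mathcal R=\sqrt{\sigma^2+|\Delta|^2}$.

\textbf{Step 1: The residual.} Let $j=\lceil d\sqrt{n/(dk)}\rceil$, so that $j=o(d)$ and $n/j=o(k)$. Let $\psi$ be the average of the $j$ largest singular values. It is a norm, with $\psi\le\|\cdot\|$ and $\psi\le j^{-1/2}|\cdot|$.

We have $\E\psi(G_1)\ge(1-o(1))\nu$. Along subsequences where $d/k$ has a positive limit, this follows from the Marchenko--Pastur law, which puts a positive fraction of the singular values above $(1-\epsilon)\nu$ for each $\epsilon>0$. Where $d/k\to0$, it follows from (F2). By (F1) and (F3),
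\[
\|\G^*\lambda\|\ge(1-o(1))\nu|\lambda|\qquad\text{for all }\lambda .
\]
At an SOSP, $\lambda=\ty-\G W=\xi-\G\Delta$. Apply Proposition~\ref{prop:cert} with $\varepsilon\to0$ slowly enough. It gives $\|S\|/\omega\le(1+o(1))/(1-\alpha)$, and hence
\begin{equation}\label{eq:t}
t:=\frac{\nu|\lambda|}\omega\le\frac{1+o(1)}{1-\alpha}.
\end{equation}
This is the first inequality in (a).

\textbf{Step 2: The nuclear norm of the error.} Let $P$ and $Q$ project onto the column and row spaces of $W^*$. The matrices $P\Delta Q$ and $\Delta-(I-P)\Delta(I-Q)$ have ranks at most $s$ and $2s$, and Frobenius norms at most $|\Delta|$. Therefore
\[
\|W\|_*\ge\|PWQ\|_*+\|(I-P)W(I-Q)\|_*\ge\|W^*\|_*+\|\Delta\|_*-3\sqrt s\,|\Delta| .
\]
In the notation of Lemma~\ref{lem:sosp}, the matrix $(I-UU^\top)W^*(I-VV^\top)$ has rank at most $s$ and equals $-(I-UU^\top)\Delta(I-VV^\top)$. Thus
\[
\ip S{W^*}\le\omega\|W^*\|_*+\|S\|\sqrt s\,|\Delta| .
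\]
We also have $\ip SW=\omega\|W\|_*$ and $\ip S\Delta=\ip\lambda{\xi-\lambda}$. Combining these facts,
\[
\omega\|\Delta\|_*\le|\lambda|(|\xi|-|\lambda|)+(3\omega+\|S\|)\sqrt s\,|\Delta| .
\]

\textbf{Step 3: The upper bound.} Multiply the last inequality by $\nu/\omega$ and insert it in Lemma~\ref{lem:gordon}. The final term is $o(\sqrt n)\mathcal R$, so
\[
(1-o(1))\sqrt n\,\mathcal R\le(1-t)|\lambda|+t|\xi| .
\]
If $t\ge1$, the right side is at most $t|\xi|$. If $t<1$, then $|\lambda|\le\omega/\nu\le\sigma\sqrt n$, and the right side is at most $(1+o(1))\sigma\sqrt n$. In both cases \eqref{eq:t} gives $\mathcal R\le(1+o(1))\sigma/(1-\alpha)$. Squaring and subtracting $\sigma^2$ proves (a).

\textbf{Step 4: The lower bound.} Part (b) is trivial if $\alpha=0$. If $\alpha>0$, then $D=O(n)=o(dk)$, so $r=o(d)$ and $\nu^2(r+s)\le(2+o(1))D$. We have $\|\Delta\|_*\le\sqrt{r+s}\,|\Delta|$ and $\mathcal R\ge\sigma$. Lemma~\ref{lem:gordon} therefore gives
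\[
\alpha(\sigma^2+|\Delta|^2)\le(2+o(1))|\Delta|^2,
\]
which is (b).

\textbf{Step 5: Full fine-tuning.} The span of the features is a uniformly random $n$-dimensional subspace. The projection of $W^\circ$ onto it has expected squared norm $n/(dk)\to0$. Markov's inequality gives (c).
\end{proof}

\subsection{Complete Proof of Proposition~\ref{prop:ract}}\label{app:ract}

\begin{proof}
By Theorem~\ref{thm:generic}(a), $W_H$ fits every label almost surely. In case (a) so does $W_L$, and all $d_i$ vanish.

In case (b), let $\Delta=W_L-W^*$, which has rank at most $2r_L$. Then $\nu\|\Delta\|_*\le o(\sqrt n)|\Delta|$, and $|\xi-\G\Delta|\le|\xi|$ by hypothesis. Lemma~\ref{lem:gordon} gives $|\Delta|=o(1)$. By (F1) and (F3), $|\G Z|\le2\sqrt n|Z|$ for all $Z$ of rank at most $2r_L$, with probability tending to one. So $|\G\Delta|^2=o(n)$, and $|(\G\Delta)_i|<b/2$ for all but $o(n)$ indices.

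For each such index, $d_i=-\frac12(\xi_i-(\G\Delta)_i)^2$. This is above $-b^2/8$ if the example is clean, and below $-b^2/8$ if it is corrupted.
\end{proof}

\end{document}
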